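\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\def\ve{\varepsilon}\def\mE{\mathcal E}\def\mI{\mathcal I}\def\mR{\mathbb R}
\def\wh{\widehat}\def\wt{\widetilde}\def\vt{\vartheta}
\def\Lb{\Lambda^{\bullet}}\def\ls{\mathrm{ls}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}\DeclareMathOperator{\diag}{diag}

\title{\bf One-Round Estimation of the Spatial Autoregression Model with Any Number of Workers, and the Cost of Local Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the spatial autoregression (SAR) model when the $N$ nodes of a network are divided among $K$ workers, each storing only a neighbourhood of its own nodes. Ren et al.\ (2024) match the global least squares estimator in one round of communication if $K\ll\sqrt N/(\log N)^8$. We first remove every condition on $K$ and on the partition. We then construct a one-round estimator whose asymptotic covariance is never larger than that of least squares, and can be smaller by an arbitrarily large factor with the same storage. The same round gives valid inference without normality. For normal errors and neighbourhoods of depth $m$, the estimator loses only $O(\rho^{2m})$ of the Fisher information per node, where $\rho$ is the network effect. Lastly, we show that this loss is unavoidable. On unions of long directed cycles, the best efficiency of any protocol using $o(N)$ bits, in any number of rounds, is exactly $1-\rho^{2m}$, and our estimator attains it.

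\medskip\noindent{\bf KEY WORDS:} Spatial autoregression; Distributed system; Asymptotic efficiency; Communication lower bound.
\end{abstract}

\section{INTRODUCTION}

Suppose that a response $Y_i$ and a covariate vector $X_i\in\mR^p$ are recorded at each of the $N$ nodes of a directed network. Put $a_{ij}=1$ if node $i$ follows node $j$, and $a_{ij}=0$ if not. We assume that $a_{ii}=0$ and $n_i=\sum_ja_{ij}\ge1$. With $W=(w_{ij})=(a_{ij}/n_i)$, the spatial autoregression (SAR) model is
\begin{equation}\label{sar}
y=\rho Wy+X\beta+\mE ,
\end{equation}
where $y=(Y_1,\dots,Y_N)^\top$, $X=(X_1,\dots,X_N)^\top$, $|\rho|<1$, and $\mE=(\ve_1,\dots,\ve_N)^\top$ has independent entries with mean zero and variance $\sigma^2$.

The benchmark for this model is the quasi-maximum likelihood estimator (QMLE) of Lee (2004). Under normality its efficiency is also reached by moment, root and Newton-step estimators (Lee, 2007; Jin and Lee, 2012; Gupta, 2023). These are centralized methods, which use the whole matrix $W$. The least squares estimator (LSE) of Huang et al.\ (2019) and Zhu et al.\ (2020), and the quasi-score matching estimator of Liang and Zou (2023), need only local calculations. They are in general less efficient.

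Ren et al.\ (2024) brought the LSE to a system with one master and $K$ workers, building on the weighted averaging of Zhu et al.\ (2021). Their main theorem gives a one-round estimator with the limit law of the global LSE when $K\ll N^{1/2}/(\log N)^8$. A second round extends the range to $K\ll N^{3/4}/(\log N)^{12}$. Both results require balanced workers, each of which identifies the parameter on its own, and the accompanying inference procedure is derived for normal errors. To our knowledge these are the best guarantees available for the problem.

Two questions remain. The first is whether the conditions on the workers are needed. The second is whether the LSE is the right target, or whether a distributed method can reach the efficiency of the likelihood. The obstacle is the term $\tr\{W(I-\rho W)^{-1}\}$ in the likelihood score. It counts closed walks of all lengths, a worker sees only short ones, and an error of order $\sqrt N$ in it already biases the limit law.

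We answer both questions. Theorem \ref{t1} gives a one-round estimator that is asymptotically equivalent to the global LSE for every $K\le N$ and every partition. Theorem \ref{t2}, the main result, gives a one-round estimator that is at least as efficient as the global LSE. Under normality it loses $O(\rho^{2m})$ of the information when workers store neighbourhoods of depth $m$. It therefore reaches the Cram\'er--Rao bound if $m\to\infty$, however slowly. Theorem \ref{t3} provides standard errors from the same messages. Theorem \ref{t4} shows that on unions of cycles our information bound is optimal, including the constant, among all protocols with sublinear communication.

Several ingredients are borrowed. The pilot estimator is that of Liang and Zou (2023), which rests on the score matching of Hyv\"arinen (2005). Sending polynomial approximations of a criterion is used for generalized linear models by Huggins et al.\ (2017). Optimal combinations of linear and quadratic moments are due to Lee (2007), and truncated series of this kind appear in Kelejian et al.\ (2004) and Jin and Lee (2012). Random projections for distributed SAR inference were proposed by Ren et al.\ (2024), and we use the sign projections of Alon et al.\ (1999). The lower bound uses a two-party inequality of Hadar et al.\ (2019). It is guided by the principle that very short messages convey only marginal distributions (Han and Amari, 1998), and it hides cycle lengths in the manner of Verbin and Yu (2011).

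Section 2 presents the two estimators and their properties. Section 3 treats inference, Section 4 gives the lower bound, and Section 5 concludes. All proofs are in the Appendix.

\section{DISTRIBUTED ESTIMATION FOR THE SAR MODEL}

\subsection{Least Squares Estimation and Local Storage}

Write $\theta=(\rho,\beta^\top)^\top$, $\vt=(\theta^\top,\sigma^2)^\top$, $S=I-\rho W$ and $\ve(\theta)=Sy-X\beta$. Let $d_i=\sum_jw_{ji}^2$ and $D=\diag\{(1+\rho^2d_i)^{-1}\}$. The global LSE $\wh\theta$ minimizes
\[
Q(\theta)=N^{-1}\|F(\theta)\|^2,\qquad F(\theta)=Du(\theta),\qquad u(\theta)=S^\top\ve(\theta),
\]
over a parameter space $\Theta$.

Worker $k$ owns a set $\mathcal S_k$ of $N_k$ nodes. These sets partition the network, and the master holds no data. By the \emph{equation} of node $j$ we mean row $j$ of $W$, the values $X_j$ and $Y_j$, and the responses of the nodes that $j$ follows. Under \emph{storage of depth $m\ge1$}, the owner of $i$ holds the equation of $i$ and of every node that has a directed path to $i$ of length at most $m$. Depth one is the local sub-network of first- and second-order friends in Ren et al.\ (2024). It determines $d_i$ and $u_i(\theta)=\ve_i(\theta)-\rho\sum_jw_{ji}\ve_j(\theta)$.

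A subscript $0$ marks true values, and a dot marks a derivative in the parameter. We put $G=WS_0^{-1}$ and $Z=(GX\beta_0,X)$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, $\preceq$ is the positive semidefinite order, and $e_i$ is a coordinate vector. Throughout, $p\ge0$ is fixed and $\Lambda=\Lambda_N\ge2$ is a sequence bounded by a power of $\log N$. Positive constants $c,C$ do not depend on $N$, $m$ or the partition. The symbol $\Lb$ stands for $C\Lambda^{a}$ with an exponent $a$ depending only on $p$. Constants and exponents may change from line to line.

\subsection{One-Round Least Squares Estimation}

A worker with few nodes cannot estimate $\theta$, so our workers send functions of $\theta$ instead of estimators. Each sends $\sum_{i\in\mathcal S_k}d_i$ and the coefficients of the quartic polynomial $\sum_{i\in\mathcal S_k}u_i(\theta)^2$. With $\bar d=N^{-1}\sum_id_i$, the master computes the pilot
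\begin{equation}\label{pilot}
\wt\theta=\arg\min_{\theta\in\Theta}\ N^{-1}(1+\rho^2\bar d)^{-2}\|u(\theta)\|^2 .
\end{equation}

The score $N\dot Q/2=\sum_iF_i\dot F_i$ cannot be sent in this way, since its denominators vary with $i$. Let $b_i$ be the smallest of $1,2,4,\dots$ that is at least $d_i$. For an integer $J$, define
\begin{equation}\label{psils}
x_i=\frac{\rho^2(b_i-d_i)}{1+\rho^2b_i}\in[0,\tfrac12],\qquad \pi_i=(1-x_i^J)^3,\qquad
\psi^{\ls}(\theta)=\sum_i\pi_iF_i(\theta)\dot F_i(\theta).
\end{equation}
The function $(1+\rho^2d_i)^3F_i\dot F_i$ is a polynomial, and
\begin{equation}\label{geom}
\frac{\pi_i}{(1+\rho^2d_i)^3}=\frac{(1+x_i+\dots+x_i^{J-1})^3}{(1+\rho^2b_i)^3}.
\end{equation}
Hence the terms with a common value $b_i=b$ add up to $(1+\rho^2b)^{-3J}$ times a polynomial with $O(J)$ coefficients. Each worker includes these coefficients in its message. The master then forms the \emph{pooled least squares estimator} (PLSE)
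\begin{equation}\label{plse}
\wh\theta^{\ls}=\wt\theta-\dot\psi^{\ls}(\wt\theta)^{-1}\psi^{\ls}(\wt\theta).
\end{equation}

\subsection{Theoretical Properties}

We use the following conditions.
\begin{enumerate}[(C1)]
\item (\textsc{Noise Term}) The $\ve_i$ are independent draws from a fixed law with mean zero, variance $\sigma_0^2>0$ and finite eighth moment.
\item (\textsc{Covariates}) $X$ is nonrandom and $\max_i\|X_i\|\le C$.
\item (\textsc{Network Structure}) $W$ is nonrandom and $\|W\|\le\Lambda$.
\item (\textsc{Parameter Space}) $\Theta\subset(-1,1)\times\mR^p$ is compact and convex. The value $\theta_0$ may vary with $N$ within a compact subset of the interior of $\Theta$.
\item (\textsc{Identification}) Either (a) $\lambda_{\min}(Z^\top Z)\ge N/\Lambda$, or (b) $\sum_in_i^2\le N\Lambda$ and, if $p\ge1$, $\lambda_{\min}(X^\top X)\ge N/\Lambda$.
\item (\textsc{Nondegeneracy}) The support of $\ve_i$ has at least three points, and $\max_j\sum_iw_{ij}=O(N^\gamma)$ for some $\gamma<1/2$.
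\end{enumerate}

None of these involves the partition. Given the conventions $a_{ii}=0$ and $|\rho|<1$, the assumptions of Ren et al.\ (2024) imply (C1)--(C5) with $\Lambda=O\{(\log N)^2\}$. Indeed, nonnegativity gives $\|W\|\le\lambda_{\max}(W+W^\top)=O(\log N)$. Summing their identification condition over the workers gives $\lambda_{\min}(Z^\top Z)\ge cN/(1+\|W\|)^2$. Case (b) of (C5) also covers sparse networks with $\beta_0=0$, which their condition excludes. Condition (C6) is not in their list. It keeps the score nondegenerate and prevents a single error from dominating it, and the equivalence \eqref{equiv} below does not need it.

Let $\Sigma_1=N\cov\{\dot Q(\theta_0)\}$, $\Sigma_2=E\ddot Q(\theta_0)$ and $\Sigma_{\ls}=\Sigma_2^{-1}\Sigma_1\Sigma_2^{-1}$.

\begin{proposition}[\textsc{Preliminary Rates}]\label{p1}
Under (C1)--(C5), both $\wt\theta-\theta_0$ and $\wh\theta-\theta_0$ are $O_p(\Lb/\sqrt N)$, and $\Sigma_2\succeq I/\Lb$.
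\end{proposition}

\begin{theorem}[\textsc{Asymptotic Normality for PLSE}]\label{t1}
Assume (C1)--(C5) and $J/\log\Lambda\to\infty$. For every $K\le N$ and every partition,
\begin{equation}\label{equiv}
\sqrt N(\wh\theta^{\ls}-\wh\theta)\to_p0 .
\end{equation}
If (C6) also holds, then $\Sigma_{\ls}^{-1/2}\sqrt N(\wh\theta^{\ls}-\theta_0)\to_dN(0,I)$.
\end{theorem}

The proofs are in Appendices A.2 and A.3. By \eqref{equiv}, the limit law in Theorems 1 and 2 of Ren et al.\ (2024) is available in one round even if each worker owns a single node. The price is a slightly longer message. Since $d_i\le\Lambda^2$, it has $O(J\log\Lambda)$ entries. The choice $J=\lceil(\log\log N)^2\rceil$ is always valid and gives $O\{(\log\log N)^3\}$ entries.

\subsection{A Refined Estimator without a Second Round}

To go beyond least squares, we use estimating functions of the form
\begin{equation}\label{form}
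\psi_a(\vt)=\ve(\theta)^\top v_a(\theta)-\sigma^2\tr M_a(\rho),\qquad v_a(\theta)=SM_a(\rho)y+\text{a nonrandom vector}.
\end{equation}
Each has mean exactly zero at $\vt_0$, because $\tr(S_0M_aS_0^{-1})=\tr M_a$. Let $M=\sum_{j=1}^m\rho^{j-1}W^j$ and $\Pi=\diag(\pi_i)$, and write $\partial_j=\partial/\partial\theta_j$. The vector $\psi(\vt)\in\mR^{2p+3}$ collects the following choices:
\begin{equation}\label{list}
\begin{array}{lll}
\text{(i)}&v_a=SMy,&M_a=M;\\
\text{(ii)}&v_a=Xe_j\quad(j\le p),&M_a=0;\\
\text{(iii)}&v_a=\ve(\theta),&M_a=I;\\
\text{(iv)}&v_a=SD\Pi\,\partial_jF\quad(j\le p+1),\quad&M_a=D\Pi\,\partial_j(DS^\top S).
\end{array}
\end{equation}
The matrix $DS^\top S$ has unit diagonal, so the traces in (iv) vanish and these entries are $\psi^{\ls}$. Entry (i) approximates the likelihood score for $\rho$. The truncation at $m$ costs variance but creates no bias.

Section 3 shows that one round gives the master the function $\psi$ and an estimator $\wh V$ of $V=N^{-1}\cov\{\psi(\vt_0)\}$, based on $R$ random projections. Let $\wt\sigma^2=N^{-1}\|\ve(\wt\theta)\|^2$, $\wt\vt=(\wt\theta^\top,\wt\sigma^2)^\top$, $\wh\Gamma=-N^{-1}\dot\psi(\wt\vt)$ and $\lambda=R^{-1/10}$. The \emph{augmented moment estimator} (AME) is
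\begin{equation}\label{ame}
\wh\vt^A=\wt\vt+N^{-1}\wh\Phi\,\psi(\wt\vt),\qquad
\wh\Phi=\{\wh\Gamma^\top(\wh V+\lambda I)^{-1}\wh\Gamma\}^{-1}\wh\Gamma^\top(\wh V+\lambda I)^{-1}.
\end{equation}
The ridge term allows the entries of $\psi$ to be linearly dependent, as they are at $\rho_0=0$. We require
\begin{equation}\label{tune}
J/\log\Lambda\to\infty,\quad J\log\Lambda=O(\log N),\quad R/\Lambda^{c_0}\to\infty,\quad m+R\le(\log N)^{O(1)},
\end{equation}
where $c_0$ is a sufficiently large constant depending only on $p$. If $\Lambda$ is bounded, $J$ and $R$ may diverge arbitrarily slowly.

For comparison, the Gaussian likelihood score at $\vt_0$ is
\[
s=\Big(\frac{\mE^\top Wy}{\sigma_0^2}-\tr G,\ \ \frac{\mE^\top X}{\sigma_0^2},\ \ \frac{\mE^\top\mE-N\sigma_0^2}{2\sigma_0^4}\Big)^\top .
\]
Let $\mI_1=N^{-1}\cov(s)$, and let $\mI$ be its value under normal errors, that is, the Fisher information per node. The asymptotic covariance of the QMLE is $\mI^{-1}\mI_1\mI^{-1}$. With $G_m=\rho_0^mW^mG$, put
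\begin{equation}\label{tau}
\tau_m=\frac1N\Big\{\frac{\|G_mX\beta_0\|^2}{\sigma_0^2}+\tr(G_m^\top G_m+G_m^2)\Big\}
\le\frac{\rho_0^{2m}}{(1-|\rho_0|)^2}\Big(2+\frac{\|X\beta_0\|_\infty^2}{\sigma_0^2}\Big).
\end{equation}
The inequality holds because the absolute row sums of $G_m$ are at most $|\rho_0|^m/(1-|\rho_0|)$.

\begin{theorem}[\textsc{Asymptotic Normality and Efficiency for AME}]\label{t2}
Assume (C1)--(C6) and \eqref{tune}. There are nonrandom matrices $\Sigma=\Sigma_N\succeq cI$ such that, for every $K\le N$ and every partition,
\[
\Sigma^{-1/2}\sqrt N(\wh\vt^A-\vt_0)\to_dN(0,I).
\]
They have the following properties.
\begin{enumerate}[(a)]
\item For every depth $m\ge1$, the $\theta$-block of $\Sigma$ satisfies $\Sigma_\theta\preceq\Sigma_{\ls}+o(1)I$.
\item For normal errors, $\ \mI-\tau_me_1e_1^\top-o(1)I\ \preceq\ \Sigma^{-1}\ \preceq\ \mI$.
\item If $m\to\infty$ and $\lambda_{\min}(\mI)\ge c$, then $\Sigma\preceq\mI^{-1}\mI_1\mI^{-1}+o(1)I$, whether or not the errors are normal.
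\end{enumerate}
\end{theorem}

The proof is in Appendix A.5. The gain in part (a) can be large already at $m=1$, where nothing is added to the storage of Ren et al.\ (2024).

\medskip\noindent\textbf{Example.} Take a directed cycle of even length, normal errors, $p=1$, $\beta_0=0$ and $X_i=(1+\rho_0)+(1-\rho_0)(-1)^i$. In $\Sigma_1$, $\Sigma_2$ and $\mI$, the entries linking $\beta$ to the other parameters vanish. The LSE of $\beta$ has asymptotic variance $N\sigma_0^2\|S_0S_0^\top X\|^2/\|S_0^\top X\|^4$. By part (b), the AME with $m=1$ has asymptotic variance $N\sigma_0^2/\|X\|^2$. The constant and alternating vectors are eigenvectors of $S_0S_0^\top$ with eigenvalues $(1-\rho_0)^2$ and $(1+\rho_0)^2$. The ratio of the variances is therefore $(1+\rho_0^2)^2/(1-\rho_0^2)^2$. It is $1.9$ at $\rho_0=0.4$, it is $20.8$ at $\rho_0=0.8$, and it is unbounded as $\rho_0\to1$.

\section{DISTRIBUTED STATISTICAL INFERENCE}

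\subsection{A Covariance Formula without Matrix Inversion}

For non-normal errors, the usual formula for $V$ contains the diagonal of $S_0M_aS_0^{-1}$, which a worker cannot compute. The next identity avoids it. Let $\mu_j=E\ve_1^j$, and let $\varphi(x)=\varphi_0+\varphi_1x+\varphi_2x^2$ solve
\begin{equation}\label{phi}
E\varphi(\ve_1)=\mu_2,\qquad E\ve_1\varphi(\ve_1)=\mu_3,\qquad E\ve_1^2\varphi(\ve_1)=\mu_4-2\mu_2^2 .
\end{equation}
This linear system is nonsingular under (C6). For normal errors, $\varphi=\sigma_0^2$.

\begin{proposition}[\textsc{Covariance Identity}]\label{p2}
Under (C1) and (C6), with all terms evaluated at $\vt_0$,
\[
NV_{ab}=\sum_iE\{\varphi(\ve_i)v_{ai}v_{bi}\}+\sigma_0^4\tr(M_aM_b).
\]
\end{proposition}

The proof is in Appendix A.4.

\subsection{Inference in the Same Round}

For $t\le R$, let $r_t\in\{\pm1\}^N$ and $\Xi_t\in\{\pm1\}^{N\times N}$ consist of independent uniform signs, shared by the workers and independent of the data. Define
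\[
A^j_{at}(\theta)=\sum_lr_{tl}\,\ve_l(\theta)^jv_{al}(\theta)\ \ (j=0,1),\qquad B_{at}(\rho)=\tr(\Xi_tM_a),\qquad B'_{at}(\rho)=\tr(\Xi_t^\top M_a).
\]
These functions and $\psi_a$ are linear in $(v_a,M_a)$, so they can be split over the nodes. In (i), assign to node $i$ the vector $Me_i(Sy)_i$ and column $i$ of $M$. In (ii) and (iii), assign coordinate $i$ of $v_a$ and column $i$ of $M_a$. In (iv), assign the vector $Se_i(D\Pi\partial_jF)_i$ and row $i$ of $M_a$. The owner of $i$ knows these pieces, and it holds the equation of every node at which the assigned vector is nonzero.

The contributions in (i)--(iii) are polynomials with $O(m)$ coefficients, and those in (iv) are handled by \eqref{geom}. Each worker also sends the polynomials $\sum_{i\in\mathcal S_k}\ve_i(\theta)^j$ for $j\le4$. The master obtains $\wh\varphi$ from \eqref{phi}, using the sample moments of $\ve(\wt\theta)$. It takes $\wh V$ to be the symmetric part of the matrix with entries
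\begin{equation}\label{vhat}
\frac1{NR}\sum_{t=1}^R\big(\wh\varphi_0A^0_{at}A^0_{bt}+\wh\varphi_1A^0_{at}A^1_{bt}+\wh\varphi_2A^1_{at}A^1_{bt}+\wt\sigma^4B_{at}B'_{bt}\big),
\end{equation}
evaluated at $\wt\theta$. Finally, it sets $\wh\Sigma=\wh\Phi\wh V\wh\Phi^\top$.

\begin{theorem}[\textsc{Consistency for $\wh\Sigma$}]\label{t3}
Under the conditions of Theorem \ref{t2}, $\|\wh\Sigma-\Sigma\|\to_p0$ and $\wh\Sigma^{-1/2}\sqrt N(\wh\vt^A-\vt_0)\to_dN(0,I)$.
\end{theorem}

The proof is in Appendix A.5. The whole procedure is as follows.

\medskip\noindent\textbf{Algorithm 1} (One-round estimation and inference).
\begin{enumerate}[\bf Step 1.]
\item Each worker sends its share of $\sum_id_i$. It also sends the coefficients of its shares of $\|u\|^2$, the residual power sums, $\psi$, $A^j_{at}$, $B_{at}$ and $B'_{at}$.
\item The master adds the messages, computes $\wt\theta$ from \eqref{pilot}, and computes $\wh V$ from \eqref{vhat}.
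\item The master returns $\wh\vt^A$ from \eqref{ame}, together with $\wh\Sigma$.
\end{enumerate}
A message has $O\{R(m+J\log\Lambda)\}$ entries, and $O(\log N)$ bits per entry suffice (Appendix A.5).

\section{A LOWER BOUND FOR ANY NUMBER OF ROUNDS}

We now ask whether further rounds can recover the information $\tau_m$ in Theorem \ref{t2}(b). In a \emph{$B$-bit protocol}, the workers write at most $B$ bits in total on a public board. The board and shared random numbers determine who writes next and when to stop. Each bit is an arbitrary function of these and of the writer's stored data. The estimator is a function of the final board and the random numbers. The protocol may depend on $N$ and on the partition, but it learns $W$ only through the stored data. The number of rounds is unrestricted, and broadcasts by the master are free.

Take $p=0$ and standard normal errors. Fix $m\ge1$ and an interior point $\rho_*\ne0$ of $\Theta$. For $L\ge2$, let $\mathcal W_{N,L}$ be the set of networks that are disjoint unions of directed cycles of length at least $L$. Define
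\[
\mathcal R_N(\wh\rho;L,w)=\sup_{W\in\mathcal W_{N,L}}\ \sup_{|\rho-\rho_*|\le w/\sqrt N}E\min\{N(\wh\rho-\rho)^2,4w^2\},
\qquad v_m^*=\frac{1-\rho_*^2}{1-\rho_*^{2m}} .
\]

\begin{theorem}[\textsc{Exact Cost of Local Storage}]\label{t4}
Suppose that storage has depth $m$.
\begin{enumerate}[(a)]
\item Take any partitions with $\max_kN_k=o(N)$ and any protocols with $o(N)$ bits. Then, for every $L$,
\[
\liminf_{w\to\infty}\liminf_{N\to\infty}\mathcal R_N(\wh\rho;L,w)\ge v_m^* .
\]
\item The AME satisfies $\limsup_{L\to\infty}\sup_w\limsup_{N\to\infty}\mathcal R_N(\wh\rho^A;L,w)\le v_m^*$.
\end{enumerate}
\end{theorem}

The proof is in Appendix A.6. Here $\Lambda$ is bounded, so with slowly growing $J$ and $R$ the AME uses $o(N)$ bits whenever $K=o(N/\log N)$. The full-data information bound tends to $1-\rho_*^2$ as $L\to\infty$. Hence the best relative efficiency is exactly $1-\rho_*^{2m}$, and one round attains it. In particular, the condition $m\to\infty$ in Theorem \ref{t2}(c) cannot be dropped by any method with sublinear communication.

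The idea of the proof is to move $\rho$ by order $N^{-1/2}$ while changing the lengths of order $\sqrt N$ cycles. With the right ratio, the two changes partly cancel in every stored neighbourhood. The part that cancels is visible only to a protocol using order $N$ bits. The order of limits matters: $L$ is fixed while $N\to\infty$.

\section{CONCLUSION}

One round of short messages matches or improves on the global LSE for any number of workers, and it also supplies standard errors. The remaining gap to the likelihood decays geometrically in the depth of storage, and further rounds cannot close it in general.

Two problems are left open. Theorem \ref{t4} gives the exact bound for unions of cycles, and we do not claim that the AME is optimal at fixed depth on every network. Our errors are also identically distributed, and unknown heteroscedasticity would call for different moments.

\appendix
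\section{APPENDIX: PROOFS}

\subsection{Linear and Quadratic Forms}

For nonrandom $\ell\in\mR^N$ and $P\in\mR^{N\times N}$,
\begin{equation}\label{var}
\var(\ell^\top\mE+\mE^\top P\mE)=\sum_i\var(\ell_i\ve_i+P_{ii}\ve_i^2)+\sigma_0^4\sum_{i<j}(P_{ij}+P_{ji})^2 .
\end{equation}
This is at most $C$ times its value under normal errors, and hence at most $C(\|\ell\|^2+\|P\|_F^2)$. Under (C6) the covariance matrix of $(\ve_1,\ve_1^2)$ is nonsingular, so \eqref{var} is also at least $c$ times its normal value.

Put $\delta=\exp(-\sqrt{\log N})$, which is smaller than every negative power of $\log N$ for large $N$. Call $v=\ell+P\mE$ \emph{regular} if
\[
\|\ell\|+\|P\|_F\le\Lb\sqrt N,\qquad\|P\|\le\Lb\delta\sqrt N,
\]
and \emph{flat} if in addition $\|\ell\|_\infty\le\Lb\delta\sqrt N$. Fix a compact box $\Theta'$ with $\Theta\subset\Theta'\subset(-1,1)\times\mR^p$. A smooth family $v(\theta)$ is regular if its derivatives of each fixed order, including order zero, are regular uniformly on $\Theta'$. Only orders up to $p+5$ are used.

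\begin{lemma}\label{l1}
Assume (C1)--(C4). The families $\ve$, $u$, $F$ and $v_a$ are regular, and under (C6) each $v_a(\theta_0)$ is flat. For regular families $v,v'$, uniformly on $\Theta'$,
\[
\|v\|=O_p(\Lb\sqrt N),\quad v^\top v'-Ev^\top v'=O_p(\Lb\delta N),\quad \mE^\top v-E\mE^\top v=O_p(\Lb\sqrt N).
\]
\end{lemma}

\begin{proof}
The rows of $W^j$ are probability vectors, so $\|W^j\|_F\le\sqrt N$ and $\|W^j\|\le\min(\Lambda^j,\sqrt N)$. Fix $r\in(0,1)$ and put $j_0=\log N/(4\log\Lambda)$. Since $j_0/\sqrt{\log N}\to\infty$, splitting the sum at $j_0$ gives
\[
\sum_jr^j\|W^j\|\le\frac{N^{1/4}+r^{j_0}\sqrt N}{1-r}\le C\delta\sqrt N .
\]
The vectors $y$ and $SMy=(W-\rho^mW^{m+1})y$, and their derivatives, have the form $\sum_jc_jW^j(X\beta_0+\mE)$ with $|c_j|\le Cr^j$ for some $r<1$, uniformly in $m$. So they are regular and their means have bounded entries.

Regularity is preserved by sums and by left multiplication by matrices of norm at most $\Lb$. This covers $S$, $S^\top$, $D$, $\Pi$ and their derivatives. For $\Pi$ we use $0\le x_i\le1/2$ and $b_i\le2\Lambda^2$, which give
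\begin{equation}\label{pi}
|\partial_\rho^j(\pi_i-1)|\le\Lb(2/3)^J\quad\text{for each fixed }j\ge0 .
\end{equation}
Each term of $Ev_a$ contains $W^\top$ at most once. Under (C6), therefore, $\|Ev_a\|_\infty\le\Lb N^\gamma$, which gives flatness.

For fixed $\theta$ the three bounds hold in $L^2$. This follows from \eqref{var} and
\[
\|P^\top P'\|_F+\|P^\top\ell'\|+\|P'^\top\ell\|\le\Lb\delta N .
\]
They also hold for derivatives. Uniformity then follows from $\sup_{\Theta'}|f|\le C\sum_{\alpha\in\{0,1\}^{p+1}}\int_{\Theta'}|\partial^\alpha f|$.
\end{proof}

\begin{lemma}\label{l2}
Assume (C1), and let $v,v'$ be flat.
\begin{enumerate}[(a)]
\item For $k=0,1,2$, $\var(\sum_i\ve_i^kv_iv_i')\le\Lb\delta^2N^2$.
\item If $\var(\mE^\top v)=N$, then $N^{-1/2}(\mE^\top v-E\mE^\top v)\to_dN(0,1)$. This remains true if $\Lb$ in the definition of flatness is replaced by any power of $\log N$.
\end{enumerate}
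\end{lemma}

\begin{proof}
Let $\varsigma_i^2=\ell_i^2+\sum_jP_{ij}^2$. Then $\sum_i\varsigma_i^2\le\Lb N$ and $\sum_i\varsigma_i^4\le\Lb\delta^2N^2$. Rosenthal's inequality gives $Ev_i^8\le C\varsigma_i^8$.

(a) By polarization it suffices to treat $f=\sum_i\ve_i^kv_i^2$. For polynomials $g$ of degree at most four,
\[
\var g(\ve_1)\le C\sum_{r=1}^4E\{g^{(r)}(\ve_1)\}^2 ,
\]
because the sum is a positive definite quadratic form on these polynomials modulo constants. The Efron--Stein inequality thus gives $\var f\le C\sum_j\sum_{r=1}^4E(\partial^rf/\partial\ve_j^r)^2$. Up to terms of $L^2$ norm at most $C\varsigma_j^2$, the first derivative is $2\sum_iP_{ij}\ve_i^kv_i$, the second is $2\sum_iP_{ij}^2\ve_i^k$, and the other two vanish. Hence
\[
\var f\le C\Big(\sum_i\varsigma_i^4+\|P\|^2\sum_i\varsigma_i^2+\|P\|^2\|P\|_F^2\Big)\le\Lb\delta^2N^2 .
\]

(b) We use the martingale decomposition of Kelejian and Prucha (2001). We may take $P$ symmetric. Its strictly lower triangular part $P^<$ is a sum of $\lceil\log_2N\rceil$ matrices, each a direct sum of submatrices of $P$. So $\|P^<\|\le\lceil\log_2N\rceil\|P\|$, and $z=\ell+2P^<\mE$ is flat up to logarithmic factors. The centred form is the sum of the martingale differences $\xi_i=\ve_iz_i+P_{ii}(\ve_i^2-\sigma_0^2)$. We have $\sum_iE\xi_i^4\le C\sum_i\varsigma_i^4=o(N^2)$. The conditional variances add up to $\sigma_0^2\|z\|^2+2\mu_3\sum_iP_{ii}z_i$ plus a constant. This sum has mean $N$, and it equals $N+o_p(N)$ by the variance bound in Lemma \ref{l1}. The martingale central limit theorem applies.
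\end{proof}

We record one more fact. Let $\psi$ be any vector of functions of the form \eqref{form}, with $V=N^{-1}\cov\{\psi(\vt_0)\}$ and $\Gamma=-N^{-1}E\dot\psi(\vt_0)$. The matrix $\Gamma$ depends on the error law only through $\sigma_0^2$. Differentiating $E_\vt\psi(\vt)=0$ in the normal model gives
\begin{equation}\label{info}
\Gamma=N^{-1}\cov_{\rm normal}\{\psi(\vt_0),s\}.
\end{equation}
Since $G$ has bounded absolute row sums, $\|\mI\|\le C$. The Cauchy--Schwarz inequality and the remark after \eqref{var} now show that, under (C6),
\begin{equation}\label{nondeg}
V\succeq c\,\Gamma\Gamma^\top .
\end{equation}

\subsection{Proof of Proposition \ref{p1}}

We treat both criteria at once. Let $\Delta=\diag(d_i^\circ)$, where either $d_i^\circ=d_i$ for all $i$ or $d_i^\circ=\bar d$ for all $i$. Put $D^\circ=(I+\rho^2\Delta)^{-1}$, $F^\circ=D^\circ u$ and $Q^\circ=N^{-1}\|F^\circ\|^2$. With $h=\theta-\theta_0$ and $A=D^\circ S^\top S-D_0^\circ S_0^\top S_0$,
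\[
F^\circ(\theta)-F^\circ(\theta_0)=-D^\circ S^\top Zh+AS_0^{-1}\mE .
\]
The expected inner product of this vector with $F^\circ(\theta_0)=D_0^\circ S_0^\top\mE$ is $\sigma_0^2\tr(D_0^\circ A)$. This is zero. In the first case $A$ has zero diagonal, and in the second $\tr A=0$ and $D_0^\circ$ is scalar. Therefore
\begin{equation}\label{gap}
N\{EQ^\circ(\theta)-EQ^\circ(\theta_0)\}=\|D^\circ S^\top Zh\|^2+\sigma_0^2\|AS_0^{-1}\|_F^2 .
\end{equation}
We claim that \eqref{gap} is at least $N\|h\|^2/\Lb$.

The entries of $S^{-1}Zh$ are $O(\|h\|)$, so
\begin{equation}\label{Zh}
\|Zh\|^2=(S^{-1}Zh)^\top S^\top Zh\le\Lb\sqrt N\,\|h\|\,\|D^\circ S^\top Zh\| .
\end{equation}
This proves the claim under (C5)(a).

Under (C5)(b), expansion gives $A=(\rho-\rho_0)D^\circ D_0^\circ T$, where
\[
T=(\rho+\rho_0)(W^\top W-\Delta)-(I-\rho\rho_0\Delta)(W+W^\top).
\]
Using $W\mathbf 1=\mathbf 1$ and $0\le\bar d\le1$, we find
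\[
-\mathbf 1^\top T\mathbf 1+\rho\rho_0\sum_{i,j}w_{ij}(d_j^\circ-d_i^\circ)
=N\{(1-\bar d)(2-\rho-\rho_0)+2\bar d(1-\rho\rho_0)\}\ge cN .
\]
Also $T_{ij}-T_{ji}=\rho\rho_0(d_i^\circ-d_j^\circ)(w_{ij}+w_{ji})$, so the left side is at most $3\sum_{i,j}|T_{ij}|$. The matrix $T$ has at most $4\sum_in_i^2\le4N\Lambda$ nonzero entries, and thus $\|T\|_F^2\ge cN/\Lambda$. The last term of \eqref{gap} is then at least $N(\rho-\rho_0)^2/\Lb$. This proves the claim when $|\rho-\rho_0|\ge c_1\|h\|/\sqrt\Lambda$. Otherwise, for a small enough constant $c_1$,
\[
\|Zh\|\ge\|X(\beta-\beta_0)\|-C\sqrt N|\rho-\rho_0|\ge c\|h\|\sqrt{N/\Lambda},
\]
and \eqref{Zh} proves it.

Letting $h\to0$ in the claim gives $\Sigma_2\succeq I/\Lb$. Next, write $F^\circ(\theta)-F^\circ(\theta_0)=H(\theta)h$ with $H(\theta)=\int_0^1\dot F^\circ(\theta_0+th)\,dt$, whose columns are regular. Apply Lemma \ref{l1} to $H^\top H$ and to $\mE^\top S_0D_0^\circ H$. Uniformly on $\Theta$,
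\begin{equation}\label{rate}
Q^\circ(\theta)-Q^\circ(\theta_0)\ge\|h\|^2\{1/\Lb-O_p(\Lb\delta)\}-\|h\|\,O_p(\Lb/\sqrt N).
\end{equation}
The left side is nonpositive at a minimizer, which gives the rate. \qed

\subsection{Proof of Theorem \ref{t1}}

The PLSE depends on the messages only through their sum, so the partition plays no role. Let $\epsilon_N=\delta+(2/3)^J$, so that $\Lb\epsilon_N\to0$ for every fixed exponent.

We have $\cov\{u(\theta_0),y\}=\sigma_0^2I$, and $\dot F_i$ is an affine function of $y$ that does not involve $Y_i$. Hence each $F_i\dot F_i$ has mean zero at $\theta_0$. By \eqref{var} and \eqref{pi}, in $L^2$,
\begin{equation}\label{close}
\dot Q(\theta_0)=O(\Lb/\sqrt N),\qquad 2N^{-1}\psi^{\ls}(\theta_0)-\dot Q(\theta_0)=O(\Lb\epsilon_N/\sqrt N).
\end{equation}
By Lemma \ref{l1}, \eqref{pi} and Proposition \ref{p1}, both $\ddot Q$ and $2N^{-1}\dot\psi^{\ls}$ equal $\Sigma_2+O_p(\Lb\epsilon_N)$, uniformly on the segments from $\theta_0$ to $\wt\theta$ and to $\wh\theta$. With probability tending to one, $\wh\theta$ is interior and $\dot Q(\wh\theta)=0$. Expand this equation and \eqref{plse} along the segments. Both $\sqrt N(\wh\theta-\theta_0)$ and $\sqrt N(\wh\theta^{\ls}-\theta_0)$ are then
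\[
-\Sigma_2^{-1}\sqrt N\dot Q(\theta_0)+O_p(\Lb\epsilon_N).
\]
This proves \eqref{equiv}.

The score $N\dot Q/2$ has the form \eqref{list}(iv) with $\Pi=I$, and its matrix $\Gamma$ is $(-\Sigma_2/2,0)$. Under (C6), \eqref{nondeg} gives $\Sigma_{\ls}\succeq cI$. Normality follows from Lemma \ref{l2}(b) and the Cram\'er--Wold device. \qed

\subsection{Proof of Proposition \ref{p2}}

For $v=\ell+P\mE$, independence and \eqref{phi} give
\[
E\varphi(\ve_i)v_i^2=\sigma_0^2\ell_i^2+\sigma_0^4\sum_{j\ne i}P_{ij}^2+2\mu_3\ell_iP_{ii}+(\mu_4-2\sigma_0^4)P_{ii}^2 .
\]
Summing over $i$ and adding $\sigma_0^4\tr(P^2)$ gives \eqref{var}. For $v_a$ we have $P_a=S_0M_aS_0^{-1}$, so $\tr(P_aP_b)=\tr(M_aM_b)$. Polarization finishes the proof. \qed

\subsection{Proofs of Theorems \ref{t2} and \ref{t3}}

\emph{Step 1: estimation of $V$.} The entries of $Wy$ have bounded eighth moments, and $\|Wy\|_\infty+\|\mE\|_\infty=O_p(N^{1/8})$. By Proposition \ref{p1}, the first four sample moments of $\ve(\wt\theta)$ are within $O_p(\Lb/\sqrt N)$ of $\mu_1,\dots,\mu_4$. The same rate follows for $\wt\sigma^2$ and $\wh\varphi$.

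The vectors $(\ve_l(\theta)^jv_{al}(\theta))_l$ for $j=0,1$, and the matrices $M_a$, have Euclidean or Frobenius norm $O_p(\Lb\sqrt N)$ at $\theta_0$. They move by $O_p(\Lb N^{1/8})$ when $\theta_0$ is replaced by $\wt\theta$.

For a uniform sign vector $r$, the product $(r^\top x)(r^\top x')$ has mean $x^\top x'$ and variance at most $2\|x\|^2\|x'\|^2$. The pilot does not use the signs. So, given the data, \eqref{vhat} has standard deviation $O_p(\Lb R^{-1/2})$ and mean
\[
N^{-1}\Big\{\sum_i\wh\varphi(\ve_i(\wt\theta))\,v_{ai}(\wt\theta)v_{bi}(\wt\theta)+\wt\sigma^4\tr\big(M_a(\wt\rho)M_b(\wt\rho)\big)\Big\}.
\]
Replacing the estimates here by true values costs $O_p(\Lb N^{-3/8})$. Lemma \ref{l2}(a), Proposition \ref{p2} and $\delta=o(R^{-1/2})$ then give $\|\wh V-V\|=O_p(\Lb R^{-1/2})$.

\emph{Step 2: the weights.} We have $\|\Gamma\|+\|V\|\le\Lb$. By Lemma \ref{l1}, the second derivatives of $\psi$ are uniformly $O_p(\Lb N)$ near $\vt_0$, and $\|\wh\Gamma-\Gamma\|=O_p(\Lb\delta)$. Rows (iv) of $\Gamma$ are $(\Gamma_{\ls},0)$ with $\Gamma_{\ls}=-\Sigma_2/2+O(\Lb\epsilon_N)$, and the last entry of row (iii) is $1$. So the smallest singular value of $\Gamma$ is at least $1/\Lb$. Define
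\[
\mathcal J=\Gamma^\top(V+\lambda I)^{-1}\Gamma,\qquad \Phi=\mathcal J^{-1}\Gamma^\top(V+\lambda I)^{-1},\qquad\Sigma=\Phi V\Phi^\top .
\]
Then $\mathcal J\succeq I/\Lb$, $\|\Phi\|\le\Lb/\lambda$ and $\Phi\Gamma=I$. By \eqref{nondeg}, $\Sigma\succeq cI$.

Only finitely many exponents occur in the bounds $\Lb$ of this proof. We choose $c_0$ so that $\Lb\lambda\to0$ for all of them. Since $R^{-1/2}=\lambda^5$, the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ gives in turn
\[
(\wh V+\lambda I)^{-1}-(V+\lambda I)^{-1}=O_p(\Lb\lambda^3),\quad \wh\Phi-\Phi=O_p(\Lb\lambda^2),\quad\wh\Sigma-\Sigma=O_p(\Lb\lambda)=o_p(1).
\]

\emph{Step 3: normality.} Taylor's formula gives $\psi(\vt_0)=\psi(\wt\vt)+N\wh\Gamma(\wt\vt-\vt_0)+O_p(\Lb)$. Since $\wh\Phi\wh\Gamma=I$,
\[
\sqrt N(\wh\vt^A-\vt_0)=N^{-1/2}\Phi\,\psi(\vt_0)+o_p(1).
\]
Lemma \ref{l2}(b) and the Cram\'er--Wold device give the limit law in Theorem \ref{t2}. Together with Step 2 this proves Theorem \ref{t3}.

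\emph{Step 4: efficiency.} We have $\Sigma\preceq\Phi(V+\lambda I)\Phi^\top=\mathcal J^{-1}$. For any matrix $A$, the Gauss--Markov inequality gives
\begin{equation}\label{gm}
(A\Gamma)\mathcal J^{-1}(A\Gamma)^\top\preceq AVA^\top+\lambda AA^\top .
\end{equation}
For (a), choose $A$ so that $A\psi=\Gamma_{\ls}^{-1}\psi^{\ls}$. Then $A\Gamma=(I,0)$ and $\|A\|\le\Lb$. By \eqref{close}, $AVA^\top=\Sigma_{\ls}+o(1)$.

For (b) and (c), note that $G-M(\rho_0)=G_m$. Rescaling entries (i)--(iii) gives a bounded matrix $A_1$ such that
\[
A_1\psi(\vt_0)=s-s^\circ e_1,\qquad s^\circ=\sigma_0^{-2}\mE^\top G_m(X\beta_0+\mE)-\tr G_m .
\]
Under normal errors, $\var(s^\circ)=N\tau_m$. For $x\in\mR^{p+2}$ and $b=A_1^\top x$, \eqref{info} then yields
\begin{align*}
x^\top\mathcal Jx&\ge2b^\top\Gamma x-b^\top(V+\lambda I)b\\
&=x^\top\mI x-N^{-1}\var\{x^\top s-b^\top\psi(\vt_0)\}-\lambda\|b\|^2
=x^\top\mI x-\tau_mx_1^2-\lambda\|b\|^2 .
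\end{align*}
This is the lower bound in (b). The upper bound is the covariance inequality applied to $N^{-1}\cov\{\Phi\psi(\vt_0),s\}=I$.

For a general error law, $\var(s^\circ)\le CN\tau_m$. If $m\to\infty$, it follows that $A_1\Gamma=\mI+o(1)$ and $A_1VA_1^\top=\mI_1+o(1)$. Taking $A=(A_1\Gamma)^{-1}A_1$ in \eqref{gm} proves (c). \qed

\medskip\noindent\emph{Rounding.} Since $J\log\Lambda=O(\log N)$, all transmitted coefficients are at most $N^C$ in absolute value with probability tending to one. Clip them at this level and round them to multiples of $N^{-3}$. The functions that they multiply, and the first derivatives of those functions, are bounded on $\Theta$ by powers of $\log N$. So the pooled functions and their derivatives change by $O(N^{-1})$, and the criterion in \eqref{pilot} changes by $O_p(N^{-1})$. By \eqref{rate} the pilot keeps its rate. The other changes are absorbed in the remainders above.

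\subsection{Proof of Theorem \ref{t4}}

\emph{Part (b).} Conditions (C1)--(C6) hold with $\Lambda=2$ along every sequence of networks and parameters in the supremum. Each $W$ is a permutation matrix, so $0\le\tr W^j\le N$, and $\tr W^j=0$ for $0<|j|<L$. Up to errors that vanish uniformly as $L\to\infty$,
\[
\mI=\diag\{(1-\rho^2)^{-1},1/2\},\qquad \tau_m=\rho^{2m}/(1-\rho^2).
\]
Theorem \ref{t2}(b) now gives the result, because the loss is bounded and continuous.

\medskip
For part (a) we need the following inequality. Up to its constant, it is a form of the Fisher information bound of Hadar et al.\ (2019). We include a short proof through conditional covariances, in the spirit of Vidick (2012).

\begin{lemma}\label{l3}
Two parties hold independent inputs. Let $\alpha$ and $\alpha'$ be functions of their respective inputs, each uniform on $\{\pm1\}^n$. If $\mathcal T$ is the transcript of a deterministic $B$-bit protocol, then $E\{E(\alpha^\top\alpha'\mid\mathcal T)\}^2\le4B$.
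\end{lemma}

\begin{proof}
Multiply all coordinates by independent half-normal variables. This gives independent standard normal vectors $\xi,\xi'$ with $E(\xi^\top\xi'\mid\mathcal T)=(2/\pi)E(\alpha^\top\alpha'\mid\mathcal T)$. The inputs leading to a given transcript form a product set, so $\xi$ and $\xi'$ are independent given $\mathcal T$. Let $C,C'$ be their conditional covariance matrices. The eigenvalues of $CC'$ are positive and $x\ge1+\log x$, so
\[
\var(\xi^\top\xi'\mid\mathcal T)\ge\tr(CC')\ge n+\log\det C+\log\det C' .
\]
The normal law maximizes entropy for a given covariance. Hence $-E\log\det C\le2I(\xi;\mathcal T)$, where $I(\cdot\,;\cdot)$ is mutual information, and likewise for $C'$. By independence, $I(\xi;\mathcal T)+I(\xi';\mathcal T)\le I(\xi,\xi';\mathcal T)\le B\log2$. Since $\var(\xi^\top\xi')=n$, we obtain $E\{E(\xi^\top\xi'\mid\mathcal T)\}^2\le2B\log2$. Finally, $(\pi^2/2)\log2<4$.
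\end{proof}

\emph{Part (a).} Write $\rho=\rho_*$. The classes $\mathcal W_{N,L}$ decrease in $L$, so we may take $L>3(m+1)$ as large as we wish.

\medskip\emph{Step 1: a random block.} Let $\mathbb G=\{\pm1\}^k$ under coordinatewise multiplication, and let $q=2^k\ge2$. A block has $qL$ nodes $(a,x)$, with layer $a\in\mathbb Z/L\mathbb Z$ and $x\in\mathbb G$. Given $g=(g_a)\in\mathbb G^L$, node $(a,x)$ follows node $(a+1,xg_a)$. All cycles have length $L$ if $h=\prod_ag_a$ equals $1$, and length $2L$ otherwise.

For each character $\chi$ of $\mathbb G$, put $z_a^\chi=q^{-1/2}\sum_x\chi(x)Y_{(a,x)}$. This transformation is orthogonal, and \eqref{sar} becomes
\[
z_a^\chi=\rho\chi(g_a)z_{a+1}^\chi+\ve_a^\chi
\]
with independent standard normal errors. Given $g$, different characters are independent. Summing the geometric series gives, for $0\le j<L$,
\begin{equation}\label{gam}
\cov(z_a^\chi,z_{a+j}^\chi\mid g)=\chi(g_a\cdots g_{a+j-1})\,\gamma_{\chi(h)}(j),\qquad
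\gamma_\pm(j)=\frac{\rho^j\pm\rho^{L-j}}{(1-\rho^2)(1\mp\rho^L)} .
\end{equation}
In particular,
\begin{equation}\label{kap}
\gamma_+(j)-\gamma_-(j)=\kappa(\rho^j+\rho^{-j}),\qquad\kappa=\frac{2\rho^L}{(1-\rho^2)(1-\rho^{2L})}.
\end{equation}

Let $\zeta_a=(g_a,(z_a^\chi)_\chi)$ and $\zeta=(\zeta_a)$. A \emph{window} is a set of $m+2$ consecutive layers. Everything stored for the nodes of layer $a$ is determined by the window $\zeta_{a-m},\dots,\zeta_{a+1}$. Two layers are \emph{near} if their circular distance is at most $m+1$. A set of pairwise near layers lies in one window. Indeed, it lies within distance $m+1$ of one of its members, so its two extreme members differ by some $j\le2(m+1)$. As $L-j>m+1$, we must have $j\le m+1$.

Let $P_{\rho,h}$ be the law of $\zeta$ when $g$ is uniform subject to $\prod_ag_a=h$, and let $\bar P_\rho=q^{-1}\sum_hP_{\rho,h}$. For a constant $\eta$ to be chosen and for small $|t|$, consider
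\[
P^t=(1-q^{-1}-\eta t)P_{\rho+t,1}+(q^{-1}+\eta t)\bar P_{\rho+t}.
\]
This is the SAR model with parameter $\rho+t$ on a random network. Write $P=P^0$, and let $\dot P$ be the derivative of $P^t$ at zero. For a signed measure $\nu$, put $\|\nu\|_P^2=\int(d\nu/dP)^2dP$, and similarly for other reference laws.

\medskip\emph{Step 2: perturbations invisible in every window.} Let $U$ be the law under which all $g_a$ and $z_a^\chi$ are independent, with $g_a$ uniform and $z_a^\chi\sim N(0,1/4)$. Under $P^t$, the precision matrix of $z$ given $g$ is at most $4I$, and every $g$ has positive probability. So $P^t\ge\epsilon_0U$ for some $\epsilon_0\in(0,1)$ and all small $|t|$.

The law of $\zeta_a$ under $U$ is atomless. By transporting the Walsh system, its $L^2$ space has an orthonormal basis of $\pm1$-valued functions that includes the constant. Products over the layers form a basis of $L^2(U)$. Call a product \emph{split} if it has nonconstant factors in two layers that are not near. Every other product depends on one window only. Let $\mathcal H$ be the $\|\cdot\|_P$-closure of the span of the measures $fU$ with $f$ split. Write $\nu\equiv\nu'$ if $\nu-\nu'\in\mathcal H$.

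\begin{lemma}\label{l4}
Let $\Omega_g$ be the precision matrix of $z$ given $g$ under $P$. Suppose that, for each $g$, the density $\nu(g,z)$ is a finite sum of polynomials in $z$ multiplied by functions $\exp(-z^\top Az/2)$ with $2A\succ\Omega_g$. If the marginal of $\nu$ on every window is zero, then $\nu\in\mathcal H$.
\end{lemma}

\begin{proof}
For $r\ge1$, let $\nu_r$ have density $\nu(g,rz)$. Its window marginals also vanish. For large $r$ we have $d\nu_r/dU\in L^2(U)$, and the expansion of this function contains only split products. Since $P\ge\epsilon_0U$, the expansion also converges in $\|\cdot\|_P$. Thus $\nu_r\in\mathcal H$ for large $r$.

Let $\phi\in L^2(P)$ integrate to zero against every element of $\mathcal H$. By $2A\succ\Omega_g$, the Cauchy--Schwarz inequality and dominated convergence, $r\mapsto\int\phi\,d\nu_r$ is holomorphic on a complex neighbourhood of $[1,\infty)$. It vanishes for large real $r$, and hence at $r=1$. As $\mathcal H$ is closed, $\nu\in\mathcal H$.
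\end{proof}

\emph{Step 3: the distance from $\dot P$ to $\mathcal H$.} When $h=1$, put $\bar z_a^\chi=\chi(g_0\cdots g_{a-1})z_a^\chi$. For positive definite $L\times L$ matrices $\mathbf C=(C^\chi)$, define a law $\mathbb Q_{\mathbf C}$ as follows. The vector $g$ is uniform subject to $h=1$, and the vectors $\bar z^\chi\sim N(0,C^\chi)$ are independent of each other and of $g$. Then $P_1:=P_{\rho,1}$ is the case where every $C^\chi$ equals
\[
C_0=(I-\rho T)^{-1}(I-\rho T^{-1})^{-1},
\]
with $T$ the cyclic shift. This matrix is circulant with entries $\gamma_+$, and $C_0\succeq I/4$.

Let $\mathcal D_\chi(\Delta)$ be the derivative of $\mathbb Q_{\mathbf C}$ at $P_1$ when $C^\chi$ moves in the symmetric direction $\Delta$. These measures are orthogonal in $\|\cdot\|_{P_1}$ for different $\chi$, and
\begin{equation}\label{norm}
\|\mathcal D_\chi(\Delta)\|_{P_1}^2=\tfrac12\tr\{(C_0^{-1}\Delta)^2\}.
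\end{equation}

Under $\mathbb Q_{\mathbf C}$ and under each $P_{\rho,h}$, the $g_a$ in a window are independent and uniform. Under $\mathbb Q_{\mathbf C}$, the conditional covariances in a window are $\chi(g_a\cdots g_{a+j-1})C^\chi_{a,a+j}$. So the window marginals depend only on the entries of $C^\chi$ at near pairs. Lemma \ref{l4} has two consequences.

First, $\mathcal D_\chi(\Delta)\equiv\mathcal D_\chi(\Delta')$ whenever $\Delta$ and $\Delta'$ agree at near pairs.

Second, let $\Upsilon$ be the symmetric circulant with entry $\rho^j+\rho^{-j}$ at distance $j\le m+1$ and zero elsewhere. Put $C^\chi(h)=C_0-\kappa\Upsilon$ if $\chi(h)=-1$, and $C^\chi(h)=C_0$ otherwise. For large $L$ we have $0\prec C^\chi(h)\prec2C_0$. By \eqref{gam} and \eqref{kap}, $P_{\rho,h}\equiv\mathbb Q_{\mathbf C(h)}$.

We linearize $\mathbb Q_{\mathbf C(h)}$. Suppose that a standard normal law has its covariance changed to $I+A$, with $\|A\|_F\le1/2$. A Gaussian integral shows that the first-order remainder of the likelihood ratio has squared $L^2$ norm
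\[
\det(I-A^2)^{-1/2}-1-\tfrac12\tr A^2=O(\|A\|_F^4).
\]
In our case $\|A\|_F^2=O(qL\kappa^2)$. Each $\chi\ne1$ equals $-1$ at exactly half of the elements $h$. Averaging over $h$ gives
\[
\bar P_\rho-P_1\equiv-\frac\kappa2\sum_{\chi\ne1}\mathcal D_\chi(\Upsilon)+\nu_1,\qquad\|\nu_1\|_{P_1}=O(qL\kappa^2).
\]
The derivative of $C_0$ in $\rho$ is $\dot C=C_0\sum_{j\ge1}\rho^{j-1}(T^j+T^{-j})$. Choose
\[
b_*=\frac{\rho^{2m+1}}{(1-\rho^2)^2},\qquad\eta=\frac{2(1-q^{-1})b_*}{\kappa}.
\]
Then
\begin{equation}\label{dotP}
\dot P\equiv(1-q^{-1})\Big\{\mathcal D_1(\dot C)+\sum_{\chi\ne1}\mathcal D_\chi(\dot C-b_*\Upsilon)\Big\}+q^{-1}\partial_\rho\bar P_\rho+\eta\nu_1 .
\end{equation}

Let $C_*=C_0\sum_{j=1}^m\rho^{j-1}(T^j+T^{-j})$, and extend $\gamma_+$ periodically. At distance $l\le m+1$, the entry of $\dot C-C_*$ is
\[
\sum_{j>m}\rho^{j-1}\{\gamma_+(j-l)+\gamma_+(j+l)\}\ \longrightarrow\ \sum_{j>m}\frac{\rho^{2j-1}(\rho^{-l}+\rho^l)}{1-\rho^2}=b_*(\rho^l+\rho^{-l})
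\]
as $L\to\infty$, by dominated convergence. So $\dot C-b_*\Upsilon$ agrees at near pairs with $C_*+\Delta_L$, where $\Delta_L$ is supported on near pairs and $\|\Delta_L\|_F^2=o(L)$. We may substitute this matrix in \eqref{dotP}. By \eqref{norm},
\[
\|\mathcal D_\chi(C_*)\|_{P_1}^2=L\sum_{j=1}^m\rho^{2j-2}=L/v_m^*,\qquad \|\mathcal D_\chi(\Delta_L)\|_{P_1}^2=o(L).
\]
The other terms satisfy $\|\mathcal D_1(\dot C)\|_{P_1}^2\le CL$, $\|\partial_\rho\bar P_\rho\|_{\bar P_\rho}^2\le CqL$ and $\|\eta\nu_1\|_{P_1}=O(qL|\rho|^L)$, with constants free of $q$ and $L$. Since $P\ge(1-q^{-1})P_1$ and $P\ge q^{-1}\bar P_\rho$,
\[
\limsup_{L\to\infty}\frac{\operatorname{dist}(\dot P,\mathcal H)}{\sqrt{qL}}\le(v_m^*)^{-1/2}+Cq^{-1/2}.
\]

Fix $\epsilon>0$, and choose first $q$ and then $L$ large. There is a finite linear combination $f_0$ of split products such that
\begin{equation}\label{approx}
\|\partial_tP^t-f_0U\|_{P^t}^2<qL(1/v_m^*+\epsilon)
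\end{equation}
at $t=0$. The left side is continuous in $t$, because $f_0$ is bounded, $P^t\ge\epsilon_0U$, and the score is quadratic in $z$ with continuous coefficients. So \eqref{approx} holds for all small $|t|$. From now on $q$, $L$ and $f_0$ are fixed.

\medskip\emph{Step 4: the information in a transcript.} Since $\max_kN_k=o(N)$, the workers can be divided into $L$ teams, each owning $N/L+o(N)$ nodes. Form $n=N/(qL)-o(N)$ blocks, taking layer $a$ of each block from team $a$. Leave at least $L$ nodes over and arrange them in one fixed cycle. Draw the blocks $\zeta^1,\dots,\zeta^n$ independently from $P^t$. Generate the leftover cycle independently, with parameter $\rho+t$. The network always lies in $\mathcal W_{N,L}$.

Let $\mathcal T$ be the final board together with the shared random numbers. Its Fisher information $\mathsf I(t)$ is the second moment of the conditional expectation of the full-data score given $\mathcal T$. The score of the leftover cycle has variance $o(N)$, and $f_0U$ has total mass zero. So \eqref{approx} gives
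\begin{equation}\label{fish}
\mathsf I(t)^{1/2}\le\{N(1/v_m^*+\epsilon)\}^{1/2}+o(\sqrt N)+\Big\|E\Big\{\sum_{i\le n}f_0\frac{dU}{dP^t}(\zeta^i)\,\Big|\,\mathcal T\Big\}\Big\|_{L^2}.
\end{equation}

We bound the last term for a single split product $f$, with nonconstant factors in layers $a$ and $b$ that are not near. Since $P^t\ge\epsilon_0U$, we can generate the blocks using independent Bernoulli$(\epsilon_0)$ variables $\iota_i$, with $\zeta^i\sim U$ when $\iota_i=1$. Given the data, these variables are independent of $\mathcal T$. Hence
\[
E\Big\{\sum_if\frac{dU}{dP^t}(\zeta^i)\,\Big|\,\mathcal T\Big\}=\epsilon_0^{-1}E\Big\{\sum_i\iota_if(\zeta^i)\,\Big|\,\mathcal T\Big\}.
\]
Condition on all $\iota_i$, on the shared random numbers, and on all data except layers $a$ and $b$ of the blocks with $\iota_i=1$. The two remaining collections are independent, and no team sees both. One party can simulate the teams whose window contains $a$, and a second party can simulate the rest. The sum $\sum_i\iota_if(\zeta^i)$ is then an inner product of two uniform sign vectors, one held by each party. By Lemma \ref{l3} and Jensen's inequality, the last display has $L^2$ norm at most $2\sqrt B/\epsilon_0$.

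The last term of \eqref{fish} is therefore $O(\sqrt B)=o(\sqrt N)$. It follows that $\mathsf I(t)\le N\{1/v_m^*+\epsilon+o(1)\}$, uniformly for small $|t|$.

\medskip\emph{Step 5: conclusion.} Given the shared random numbers, the board takes finitely many values, with probabilities that are smooth in $t$. We use the van Trees inequality (Gill and Levit, 1995). For the squared-cosine prior on $[-t_0,t_0]$, it bounds the Bayes quadratic risk below by $\{\pi^2/t_0^2+\sup_{|t|\le t_0}\mathsf I(t)\}^{-1}$.

Take $t_0=w/\sqrt N$, and project $\wh\rho$ onto $[\rho-t_0,\rho+t_0]$. The squared error of the projection, multiplied by $N$, is at most the truncated loss of $\wh\rho$. An average over $t$ and over networks is at most the supremum. Hence
\[
\liminf_{N\to\infty}\mathcal R_N(\wh\rho;L,w)\ge(1/v_m^*+\epsilon+\pi^2/w^2)^{-1}.
\]
By monotonicity this also holds for every smaller $L$. Letting $\epsilon\to0$ and $w\to\infty$ completes the proof. \qed

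\section*{REFERENCES}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N., Matias, Y. and Szegedy, M. (1999). The space complexity of approximating the frequency moments. \emph{Journal of Computer and System Sciences} 58, 137--147.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Gupta, A. (2023). Efficient closed-form estimation of large spatial autoregressions. \emph{Journal of Econometrics} 232. arXiv:2008.12395.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. \emph{Proceedings of STOC}. arXiv:1901.09100.

Han, T. S. and Amari, S. (1998). Statistical inference under multiterminal data compression. \emph{IEEE Transactions on Information Theory} 44, 2300--2324.

Huang, D., Lan, W., Zhang, H. H. and Wang, H. (2019). Least squares estimation of spatial autoregressive models for large-scale social networks. \emph{Electronic Journal of Statistics} 13, 1135--1165.

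Huggins, J., Adams, R. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. \emph{Advances in Neural Information Processing Systems} 30.

Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{Journal of Machine Learning Research} 6, 695--709.

Jin, F. and Lee, L.-F. (2012). Approximated likelihood and root estimators for spatial interaction in spatial autoregressive models. \emph{Regional Science and Urban Economics} 42, 446--458.

Kelejian, H. H. and Prucha, I. R. (2001). On the asymptotic distribution of the Moran I test statistic with applications. \emph{Journal of Econometrics} 104, 219--257.

Kelejian, H. H., Prucha, I. R. and Yuzefovich, Y. (2004). Instrumental variable estimation of a spatial autoregressive model with autoregressive disturbances: large and small sample results. \emph{Advances in Econometrics} 18.

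Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. \emph{Econometrica} 72, 1899--1925.

Lee, L.-F. (2007). GMM and 2SLS estimation of mixed regressive, spatial autoregressive models. \emph{Journal of Econometrics} 137, 489--514.

Liang, X. and Zou, T. (2023). Quasi-score matching estimation for spatial autoregressive model with random weights matrix and regressors. arXiv:2305.19721.

Ren, Y., Li, Z., Zhu, X., Gao, Y. and Wang, H. (2024). Distributed estimation and inference for spatial autoregression model with large scale networks. \emph{Journal of Econometrics} 238. arXiv:2210.16634.

Verbin, E. and Yu, W. (2011). The streaming complexity of cycle counting, sorting by reversals, and other problems. \emph{Proceedings of SODA}.

Vidick, T. (2012). A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the gap-Hamming-distance problem. \emph{Chicago Journal of Theoretical Computer Science}.

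Zhu, X., Huang, D., Pan, R. and Wang, H. (2020). Multivariate spatial autoregressive model for large scale social networks. \emph{Journal of Econometrics} 215, 591--606.

Zhu, X., Li, F. and Wang, H. (2021). Least-square approximation for a distributed system. \emph{Journal of Computational and Graphical Statistics} 30, 1004--1018.
\endgroup

\end{document}
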